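# Quantum Fisher information matrices from first derivatives of Rényi relative entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\alpha$-$z$ information matrix is the normalized Hessian of the $\alpha$-$z$ Rényi relative entropy at a pair of equal states. We give a short proof of its spectral formula, which is the central theorem of Wilde's paper arXiv:2510.02218. The gradient of the divergence is written as a product in which one factor vanishes when the two states agree. Only that factor has to be differentiated, and the formula comes out directly as a product of three divided differences. The argument covers all $\alpha\in(0,1)\cup(1,\infty)$ and $z>0$, any number of parameters, and degenerate spectra. Continuous first derivatives of the family of states are enough. We also give short proofs of the related formulas for the log-Euclidean divergence, for thermal states, and for time-evolved states.

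## 1 Introduction

### 1.1 Background

A quantum divergence assigns an information matrix to a parameterized family of states through its second derivatives. The $\alpha$-$z$ Rényi relative entropies [AD15] produce a two-parameter family of such matrices. It contains the symmetric logarithmic derivative, Wigner–Yanase, and Kubo–Mori information matrices as special or limiting cases.

The formula for this family has been derived several times. Hasegawa [Has93] treated $z=1$, and Takahashi and Fujiwara [TF17, Lemma 4] treated $z=\alpha$. For general parameters, Ciaglia et al. [CDL+18, Section 6 and Appendix A] computed the metric after pulling it back to the product of the special unitary group and the simplex. May and Hijano [MH18, Eq. (2.12)] found the formula perturbatively for one-parameter families.

Wilde [Wil25, Theorem 10] gave a complete proof for multiparameter families. In that proof the Hessian splits into two terms, which are evaluated separately and then merged by a long algebraic calculation [Wil25, Appendix C]. More recently, Kibe and Roy [KR26b, Section 3.2] obtained the same kernel from their representation of the divergence as an average of Umegaki relative entropies [KR26a]. They expand each relative entropy to second order and then integrate over the Rényi parameter.

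### 1.2 Summary of results

The contributions of this paper are new proofs of known formulas.

- The main one is a proof of the formula for the $\alpha$-$z$ information matrix (Theorem 3), under a weaker smoothness assumption than in [Wil25, Theorem 10]. Its only tool is the standard formula for the first derivative of a matrix function, which is reproved in Appendix A. The Hessian consists of one term, already in factored form. No second-order expansion of a matrix function is used, and there is no integral to evaluate.
- The same argument shows that the log-Euclidean Rényi relative entropies give the Kubo–Mori information matrix (Theorem 2).
- The formulas for thermal and time-evolved states (Theorem 4) follow from Theorem 3 and one elementary Fourier series, which replaces the contour integration of [Wil25, Section 8.2].

The idea comes from classical statistics. A score has mean zero, so one may subtract its mean from a gradient before differentiating again. This is a form of the familiar identity between the Hessian of a divergence and minus its mixed derivative [Egu92], which also appears in [TF17] and [CDL+18, Proposition 5]. Our starting expression (4.5) for the gradient is equivalent to one of Cree and Sorce [CS20, Section 3.2.4], and a linearization like (4.8) occurs in [KR26b, Eq. (3.14)]. The step added here is the centered identity (4.7), which reduces the whole theorem to that one linearization.

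### 1.3 Paper organization

Section 2 fixes notation. Section 3 illustrates the method in the log-Euclidean case. Section 4 proves the main theorem and depends only on Section 2. Section 5 treats thermal and time-evolved states, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Parameterized families and information matrices

Let $(\rho(\theta))_{\theta\in\Theta}$ be a family of positive definite states on a finite-dimensional Hilbert space, with $\Theta\subseteq\mathbb R^L$ open. We call the family *regular* if its first partial derivatives exist and are continuous in each coordinate separately. Continuously differentiable families are regular. So is every family whose second partial derivatives exist, which covers the hypothesis of [Wil25].

For fixed $\theta$, we write
$$
\rho:=\rho(\theta),\qquad \sigma:=\rho(\theta+\varepsilon),\qquad \partial_i:=\frac{\partial}{\partial\varepsilon_i},\qquad \dot\rho_i:=\frac{\partial\rho(\theta)}{\partial\theta_i}.
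$$
Thus $\rho$ does not depend on $\varepsilon$, and $\partial_i\sigma=\dot\rho_i$ at $\varepsilon=0$.

Unless stated otherwise, matrix entries refer to an orthonormal eigenbasis of $\rho$, with eigenvalues $\lambda_k$ repeated according to multiplicity. For a function $\zeta$ of two positive variables, set
$$
[I_\zeta(\theta)]_{i,j}:=\sum_{k,\ell}\zeta(\lambda_k,\lambda_\ell)\,(\dot\rho_i)_{k\ell}(\dot\rho_j)_{\ell k}
=\sum_{\lambda,\mu\in\operatorname{spec}\rho}\zeta(\lambda,\mu)\operatorname{Tr}[\Pi_\lambda\dot\rho_i\Pi_\mu\dot\rho_j],
\tag{2.1}
$$
where $\Pi_\lambda$ is the eigenprojection of $\rho$ for the eigenvalue $\lambda$.

### 2.2 First derivatives

The first divided difference of a function $f$ is $f^{[1]}(x,y):=\frac{f(x)-f(y)}{x-y}$ for $x\ne y$, with $f^{[1]}(x,x):=f'(x)$.

**Fact 1** (Daleckii–Krein formula; see [Bha97, Section V.3]). *Suppose that $f$ is holomorphic on the open right half-plane and $X$ ranges over positive definite matrices, or that $f$ is entire and $X$ ranges over Hermitian matrices. Then $X\mapsto f(X)$ is smooth. In an orthonormal eigenbasis of $X$, with eigenvalues $x_k$, its derivative in the direction $Y$ has entries*
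$$
\big(\mathrm Df(X)[Y]\big)_{k\ell}=f^{[1]}(x_k,x_\ell)\,Y_{k\ell}.
\tag{2.2}
$$

A trace against a function $g(X)$ sees only the diagonal entries in (2.2). Hence, if $X$ depends on $\varepsilon$,
$$
\operatorname{Tr}[g(X)\,\partial_jf(X)]=\operatorname{Tr}[g(X)f'(X)\,\partial_jX].
\tag{2.3}
$$

We also use the following form of the product rule. If $U(t)$ is differentiable at $0$ with $U(0)=0$, and $V(t)$ is continuous at $0$, then
$$
\frac{d}{dt}\operatorname{Tr}[U(t)V(t)]\Big|_{t=0}=\lim_{t\to0}\operatorname{Tr}\Big[\frac{U(t)}{t}V(t)\Big]=\operatorname{Tr}[U'(0)V(0)].
\tag{2.4}
$$
It will be applied along the $i$th coordinate axis in $\varepsilon$. The required continuity then follows from regularity and Fact 1.

## 3 Kubo–Mori information matrix from a centered gradient

This section presents the method in its simplest instance, which is [Wil25, Theorem 3]. The log-Euclidean Rényi relative entropy is
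$$
D^\flat_\alpha(\rho\|\sigma):=\frac1{\alpha-1}\ln\operatorname{Tr}\big[e^{\alpha\ln\rho+(1-\alpha)\ln\sigma}\big].
$$
The Kubo–Mori information matrix $I_{\mathrm{KM}}$ is given by (2.1) with $\zeta=\ln^{[1]}$.

**Theorem 2.** *For every regular family and every $\alpha\in(0,1)\cup(1,\infty)$,*
$$
\frac1\alpha\,\partial_i\partial_jD^\flat_\alpha(\rho\|\sigma)\Big|_{\varepsilon=0}=[I_{\mathrm{KM}}(\theta)]_{i,j}.
$$

*Proof.* Put $M:=\alpha\ln\rho+(1-\alpha)\ln\sigma$ and $N:=\ln\sigma$. By (2.3),
$$
\partial_j\operatorname{Tr}[e^M]=(1-\alpha)\operatorname{Tr}[e^M\partial_jN],\qquad \operatorname{Tr}[e^N\partial_jN]=\partial_j\operatorname{Tr}[\sigma]=0.
$$
Therefore
$$
\partial_jD^\flat_\alpha(\rho\|\sigma)=\frac{\operatorname{Tr}[(e^N-e^M)\,\partial_jN]}{\operatorname{Tr}[e^M]}.
$$
At $\varepsilon=0$ we have $M=N$ and $\partial_iM=(1-\alpha)\partial_iN$, so that $\partial_i(e^N-e^M)=\alpha\,\partial_ie^N=\alpha\dot\rho_i$. By (2.4), the second derivative equals $\alpha\operatorname{Tr}[\dot\rho_i\,\partial_j\ln\sigma]$ at $\varepsilon=0$. Now apply (2.2) to the logarithm. ∎

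## 4 $\alpha$-$z$ Information matrices from a centered gradient

This section proves the main theorem. The $\alpha$-$z$ Rényi relative entropy and its information matrix are
$$
D_{\alpha,z}(\rho\|\sigma):=\frac1{\alpha-1}\ln\operatorname{Tr}\Big[\Big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\Big)^z\Big],
\qquad
[I_{\alpha,z}(\theta)]_{i,j}:=\frac1\alpha\,\partial_i\partial_jD_{\alpha,z}(\rho\|\sigma)\Big|_{\varepsilon=0}.
\tag{4.1}
$$

**Theorem 3.** *For every regular family, every $\alpha\in(0,1)\cup(1,\infty)$, and every $z>0$, the derivative in (4.1) exists, and*
$$
[I_{\alpha,z}(\theta)]_{i,j}=\sum_{\lambda,\mu\in\operatorname{spec}\rho}\zeta_{\alpha,z}(\lambda,\mu)\operatorname{Tr}[\Pi_\lambda\dot\rho_i\Pi_\mu\dot\rho_j],
\tag{4.2}
$$
*where*
$$
\zeta_{\alpha,z}(x,y):=
\begin{cases}
\dfrac{z}{\alpha(1-\alpha)}\cdot\dfrac{x^{\frac{1-\alpha}z}-y^{\frac{1-\alpha}z}}{x-y}\cdot\dfrac{x^{\frac\alpha z}-y^{\frac\alpha z}}{x^{\frac1z}-y^{\frac1z}}, & x\ne y,\\[3mm]
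\dfrac1x, & x=y.
\end{cases}
\tag{4.3}
$$

*Proof.* Put $a:=\alpha/z$, $b:=(1-\alpha)/z$, $h(x):=x^z$, and $C:=\sigma^{b/2}$. Define
$$
M:=C\rho^aC,\qquad N:=C\sigma^aC=\sigma^{1/z},\qquad S_j:=C^{-1}(\partial_j\sigma^b)\,C^{-1}.
\tag{4.4}
$$

*The gradient.* The product rule gives
$$
S_j=(\partial_jC)C^{-1}+C^{-1}\partial_jC,\qquad \partial_jM=(\partial_jC)C^{-1}M+MC^{-1}\partial_jC.
$$
By (2.3) and cyclicity of the trace,
$$
\partial_j\operatorname{Tr}[M^z]=z\operatorname{Tr}[M^{z-1}\partial_jM]=z\operatorname{Tr}[M^zS_j].
\tag{4.5}
$$
Again by (2.3), the operator $S_j$ has mean zero in the state $N^z=\sigma$:
$$
\operatorname{Tr}[N^zS_j]=\operatorname{Tr}[\sigma^{1-b}\,\partial_j\sigma^b]=b\operatorname{Tr}[\partial_j\sigma]=0.
\tag{4.6}
$$
Thus, for every $\varepsilon$ with $\theta+\varepsilon\in\Theta$,
$$
\partial_jD_{\alpha,z}(\rho\|\sigma)=\frac z{1-\alpha}\cdot\frac{\operatorname{Tr}[(N^z-M^z)\,S_j]}{\operatorname{Tr}[M^z]}.
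\tag{4.7}
$$

*The Hessian.* From here on, all expressions are evaluated at $\varepsilon=0$, where $M=N=\rho^{1/z}$ and $\operatorname{Tr}[M^z]=1$. By (2.4), only the vanishing factor $N^z-M^z$ in (4.7) has to be differentiated. The identity $N-M=C(\sigma^a-\rho^a)C$ holds for all $\varepsilon$, so the chain rule gives
$$
\partial_i(N^z-M^z)=\mathrm Dh(\rho^{1/z})\big[\partial_i(N-M)\big]=\mathrm Dh(\rho^{1/z})\big[C(\partial_i\sigma^a)C\big].
\tag{4.8}
$$
Apply (2.2) and take the trace against $S_j$. The matrix $C$ is now diagonal, so its two copies in (4.8) cancel the two copies of $C^{-1}$ in $S_j$. This leaves
$$
[I_{\alpha,z}(\theta)]_{i,j}=\frac z{\alpha(1-\alpha)}\sum_{k,\ell}h^{[1]}\big(\lambda_k^{1/z},\lambda_\ell^{1/z}\big)\,(\partial_i\sigma^a)_{k\ell}\,(\partial_j\sigma^b)_{\ell k}.
\tag{4.9}
$$

Finally, apply (2.2) to $\sigma^a$ and $\sigma^b$. With $x=\lambda_k$ and $y=\lambda_\ell$, the coefficient of $(\dot\rho_i)_{k\ell}(\dot\rho_j)_{\ell k}$ in (4.9) is
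$$
\frac z{\alpha(1-\alpha)}\cdot\frac{x-y}{x^{1/z}-y^{1/z}}\cdot\frac{x^a-y^a}{x-y}\cdot\frac{x^b-y^b}{x-y}\qquad\text{if }x\neq y,
$$
and it is
$$
\frac z{\alpha(1-\alpha)}\cdot zx^{1-1/z}\cdot ax^{a-1}\cdot bx^{b-1}=\frac1x\qquad\text{if }x=y.
$$
In both cases this is $\zeta_{\alpha,z}(x,y)$, and (4.2) follows from (2.1). ∎

**Remark.** Equation (4.9) explains the product form of (4.3). Each of the three exponents $z$, $\alpha/z$, and $(1-\alpha)/z$ in the divergence contributes one divided difference. The proof never uses their signs, so it applies to all real $\alpha\notin\{0,1\}$ and $z\neq0$.

## 5 $\alpha$-$z$ Information matrices of thermal and time-evolved states

This section deduces [Wil25, Theorems 32 and 35] from Theorem 3. For $\alpha\in(0,1)$ and $z>0$, define
$$
p_{\alpha,z}(t):=\frac z{2\pi\alpha(1-\alpha)}\ln\Big(1+\frac{\sin^2(\pi\alpha)}{\sinh^2(\pi zt)}\Big),\qquad
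p(t):=p_{\frac12,\frac12}(t)=\frac2\pi\ln\Big|\coth\frac{\pi t}2\Big|,
$$
and let $q_{\alpha,z}:=p*p_{\alpha,z}$.

Let $H_1,\dots,H_L$ and $G$ be Hermitian. Write $H(\theta):=\sum_j\theta_jH_j$ and $\langle X\rangle_\rho:=\operatorname{Tr}[\rho X]$. For a probability density $g$, define the channels
$$
\Phi_{g,G}(X):=\int_{\mathbb R}dt\,g(t)\,e^{-\mathrm iGt}Xe^{\mathrm iGt},\qquad
\Psi_\phi(X):=\int_0^1dt\,e^{\mathrm iH(\phi)t}Xe^{-\mathrm iH(\phi)t}.
$$

**Theorem 4.** *Let $\alpha\in(0,1)$ and $z>0$. For the thermal states $\rho(\theta)=e^{-H(\theta)}/\operatorname{Tr}[e^{-H(\theta)}]$,*
$$
[I_{\alpha,z}(\theta)]_{i,j}=\tfrac12\big\langle\{\Phi_{q_{\alpha,z},H(\theta)}(H_i),H_j\}\big\rangle_{\rho(\theta)}-\langle H_i\rangle_{\rho(\theta)}\langle H_j\rangle_{\rho(\theta)}.
\tag{5.1}
$$
*For the time-evolved states $e^{-\mathrm iH(\phi)}\rho\,e^{\mathrm iH(\phi)}$, where $\rho=e^{-G}/\operatorname{Tr}[e^{-G}]$,*
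$$
[I_{\alpha,z}(\phi)]_{i,j}=\Big\langle\big[\Phi_{p_{\alpha,z},G}(\Psi_\phi(H_i)),[G,\Psi_\phi(H_j)]\big]\Big\rangle_\rho.
\tag{5.2}
$$

The analytic part of the proof is Lemma 5. The rest is a condensed version of the eigenbasis calculations in [Wil25, Sections 8.1 and 9.1].

### 5.1 Fourier transform of the densities

Write $\widehat g(\omega):=\int_{\mathbb R}dt\,g(t)e^{\mathrm i\omega t}$. Let $\Lambda(x,y):=\exp^{[1]}(\ln x,\ln y)$ be the logarithmic mean.

**Lemma 5.** *For $\alpha\in(0,1)$ and $z>0$, the function $p_{\alpha,z}$ is an even probability density, and for all $x,y>0$,*
$$
\widehat p_{\alpha,z}\big(\ln(x/y)\big)=\zeta_{\alpha,z}(x,y)\,\Lambda(x,y).
\tag{5.3}
$$

*Proof.* For $t\neq0$, put $r:=e^{-2\pi z|t|}$. The argument of the logarithm in $p_{\alpha,z}(t)$ equals $|1-re^{2\pi\mathrm i\alpha}|^2/(1-r)^2$. Expanding the logarithm gives
$$
p_{\alpha,z}(t)=\frac z{\pi\alpha(1-\alpha)}\sum_{m\ge1}\frac{1-\cos(2\pi m\alpha)}m\,e^{-2\pi mz|t|}.
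\tag{5.4}
$$
(The same series arises as a sum of residues in [Wil25, Section 8.2].) Its terms are non-negative and have integrals of order $O(m^{-2})$, so we may transform them one at a time:
$$
\widehat p_{\alpha,z}(2\pi z\xi)=\frac1{\pi^2\alpha(1-\alpha)}\sum_{m\ge1}\frac{1-\cos(2\pi m\alpha)}{m^2+\xi^2}.
\tag{5.5}
$$

For real $\xi\neq0$ and $s\in[0,1]$, we have the classical Fourier series
$$
\cosh\big(\pi\xi(1-2s)\big)=\frac{\xi\sinh(\pi\xi)}\pi\sum_{m\in\mathbb Z}\frac{\cos(2\pi ms)}{m^2+\xi^2}.
$$
Its coefficients are found by integrating two exponentials. Equality holds pointwise because the coefficients are summable and the left side has a continuous periodic extension. Subtracting the value at $s=\alpha$ from the value at $s=0$ evaluates (5.5):
$$
\widehat p_{\alpha,z}(2\pi z\xi)=\frac{\sinh(\pi\alpha\xi)\,\sinh(\pi(1-\alpha)\xi)}{\alpha(1-\alpha)\,\pi\xi\,\sinh(\pi\xi)}.
\tag{5.6}
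$$

Letting $\xi\to0$ gives $\widehat p_{\alpha,z}(0)=1$. This proves the normalization, and also (5.3) for $x=y$. For $x\ne y$, choose $\xi$ with $2\pi z\xi=\ln(x/y)$. Substituting $x^u-y^u=2(xy)^{u/2}\sinh(\pi zu\xi)$ turns the right side of (5.3) into the right side of (5.6). ∎

### 5.2 Proof of Theorem 4

Suppose that $\rho$ is proportional to $e^{-G}$ and that $g$ is an even density. Then $\Phi_{g,G}$ multiplies the entry $X_{k\ell}$ by $\widehat g(\omega_{k\ell})$, where $\omega_{k\ell}:=\ln(\lambda_k/\lambda_\ell)$. Moreover,
$$
\langle XY\pm YX\rangle_\rho=\sum_{k,\ell}(\lambda_k\pm\lambda_\ell)X_{k\ell}Y_{\ell k}.
\tag{5.7}
$$

*Thermal states.* Put $\bar H_i:=H_i-\langle H_i\rangle_\rho I$. By (2.3), the $\theta_i$-derivative of $\ln\rho(\theta)$ is $-\bar H_i$. Fact 1 for the exponential then gives $(\dot\rho_i)_{k\ell}=-\Lambda(\lambda_k,\lambda_\ell)(\bar H_i)_{k\ell}$.

Since $\zeta_{\frac12,\frac12}(x,y)=2/(x+y)$, Lemma 5 gives $\Lambda(x,y)=\frac{x+y}2\,\widehat p(\ln(x/y))$. Multiplying this by (5.3) and using Theorem 3, we obtain
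$$
[I_{\alpha,z}(\theta)]_{i,j}=\sum_{k,\ell}\frac{\lambda_k+\lambda_\ell}2\,\widehat q_{\alpha,z}(\omega_{k\ell})(\bar H_i)_{k\ell}(\bar H_j)_{\ell k}
=\tfrac12\big\langle\{\Phi_{q_{\alpha,z},H(\theta)}(\bar H_i),\bar H_j\}\big\rangle_\rho.
$$
The channel fixes the identity and preserves expectations in $\rho$, so this equals (5.1).

*Time-evolved states.* Put $U:=e^{-\mathrm iH(\phi)}$ and $K_i:=\Psi_\phi(H_i)$. For $f(x)=e^{-\mathrm ix}$ we have $e^{\mathrm ix}f^{[1]}(x,y)=-\mathrm i\int_0^1dt\,e^{\mathrm it(x-y)}$. Fact 1 therefore gives $U^\dagger\,\partial U/\partial\phi_i=-\mathrm iK_i$.

The right side of (4.2) is unchanged if the state and its derivatives are all conjugated by $U^\dagger$. The state then becomes $\rho$. Its $i$th derivative becomes $\mathrm i[\rho,K_i]$, with entries $\mathrm i(\lambda_k-\lambda_\ell)(K_i)_{k\ell}$. Using $\lambda_k-\lambda_\ell=\Lambda(\lambda_k,\lambda_\ell)\,\omega_{k\ell}$ and (5.3), we find
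$$
\begin{aligned}
[I_{\alpha,z}(\phi)]_{i,j}&=\sum_{k,\ell}\zeta_{\alpha,z}(\lambda_k,\lambda_\ell)(\lambda_k-\lambda_\ell)^2(K_i)_{k\ell}(K_j)_{\ell k}\\
&=\sum_{k,\ell}(\lambda_k-\lambda_\ell)\;\widehat p_{\alpha,z}(\omega_{k\ell})(K_i)_{k\ell}\;\omega_{k\ell}(K_j)_{\ell k}.
\end{aligned}
$$
Since $\omega_{k\ell}(K_j)_{\ell k}=[G,K_j]_{\ell k}$, equation (5.7) gives (5.2). ∎

## 6 Conclusion

Once the gradient is centered, the Hessian of the $\alpha$-$z$ Rényi relative entropy can be computed from first derivatives alone, and its kernel appears in factored form. The proof does not use data processing, and so it treats all values of $\alpha$ and $z$ alike. We have not addressed the question in [Wil25, Section 11] of which $\alpha$-$z$ information matrices are monotone under quantum channels.

## Appendix A. Review: Proof of Fact 1

We recall the standard argument. Choose a positively oriented circle $\gamma$ that lies in the domain of $f$ and encloses the spectrum of $X$. Cauchy's formula, applied to each eigenvalue, gives
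$$
f(X)=\frac1{2\pi\mathrm i}\oint_\gamma dw\,f(w)\,(wI-X)^{-1}.
$$
The same circle works for all nearby matrices, so $X\mapsto f(X)$ is smooth. The derivative of the resolvent in the direction $Y$ is $(wI-X)^{-1}Y(wI-X)^{-1}$. Hence, in an eigenbasis of $X$,
$$
\big(\mathrm Df(X)[Y]\big)_{k\ell}=\frac{Y_{k\ell}}{2\pi\mathrm i}\oint_\gamma dw\,\frac{f(w)}{(w-x_k)(w-x_\ell)}=f^{[1]}(x_k,x_\ell)\,Y_{k\ell}.
$$
The last equality is the residue theorem, and it holds whether or not $x_k=x_\ell$. ∎
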